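# Sparse Random Block Matrices: atoms and density at finite block dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the adjacency and Laplacian matrices obtained by placing independent $d\times d$ random blocks on the edges of an Erdős–Rényi graph with $N$ vertices and average degree $Z$. We ask which part of the limiting spectral distribution is singular when $N\to\infty$ and $d$ stays finite. For $d=1$ and unit weights, every eigenvalue of every finite tree is an atom.

If the blocks are uniformly random projectors of rank $r<d$, we prove that both distributions are absolutely continuous apart from finitely many atoms, with a density that is locally bounded outside a finite set. The atoms of the adjacency matrix are exactly the eigenvalues of the trees with fewer than $d/(d-r)$ edges. For $r=1$ they are $0,\pm1$, and we compute their weights for all $Z>0$ and $d\ge2$.

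For $d\ge2$, both distributions are absolutely continuous away from the origin if the blocks have rank one and come from Gaussian vectors or from vectors uniform in a ball. The same holds for blocks of maximal rank with fixed trace, bounded trace or Gaussian measure.

## 1 Introduction

This note concerns two ensembles of real symmetric $Nd\times Nd$ matrices. Take a graph on $N$ vertices in which each edge is present independently with probability $Z/N$. Attach to each edge an independent copy $X_{ij}=X_{ji}$ of a real symmetric $d\times d$ random block $X$. The adjacency matrix $A$ and the Laplacian $L$ act on vectors $\psi=(\psi_i)$, $\psi_i\in\mathbb C^d$, by

$$
(H\psi)_i=\sum_{j\sim i}F_{ij},\qquad
F_{ij}=\begin{cases}X_{ij}\psi_j & \text{if } H=A,\\ X_{ij}(\psi_i-\psi_j)&\text{if } H=L.\end{cases}\tag{1.1}
$$

When $X=|v\rangle\langle v|$ with a unit vector $v$, the Laplacian describes a network of springs with random directions. For this reason we call $F_{ij}$ a force.

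In the scalar case $d=1$, $X=1$, the limiting spectral distribution of $A$ has an atom at every eigenvalue of every finite tree [2], that is, at every totally real algebraic integer [3]. The weight at zero was computed in [4]. A continuous part exists exactly when $Z>1$ [5], and an absolutely continuous part was found for large $Z$ in [6]. Salez [7] gave a general formula for the atoms of scalar unimodular trees. He showed that they are finite in number under an isoperimetric condition, which Erdős–Rényi graphs do not satisfy.

The block ensembles were introduced in [8], [9], and their moments were studied in [9]–[11]. For rank one projectors and $d\to\infty$ with $Z/d$ fixed, the limits are the Effective Medium law for $A$ and the Marchenko–Pastur law for $L$ [10]. Cicuta and Pernici [1] compared several measures for blocks of rank one, of rank $r$ and of maximal rank, and found that the differences between the measures disappear as $d\to\infty$.

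We ask what happens between these two ends. At a fixed $d\ge2$, which of the scalar atoms survive, does the rest of the distribution have a density, and does the answer depend on the measure of the blocks?

As $N\to\infty$ the graph converges locally to the Galton–Watson tree $T$ with Poisson($Z$) offspring, root $o$ and independent blocks. We use the following known facts. The last two are stated in [13, Lemma 3.1 and Theorem 3.2] for scalar entries, and we apply them to the graph with $d$ copies of each vertex.

- The tree is unimodular [12]: $\mathbb E\sum_j g(o,j)=\mathbb E\sum_j g(j,o)$ for every measurable $g\ge0$ that is invariant under isomorphisms of the tree with its blocks. This is the mass transport principle.
- Almost surely $H$ is essentially self-adjoint on the finitely supported vectors of $\ell^2(T;\mathbb C^d)$.
- The empirical spectral distribution converges weakly, in probability, to

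$$
\mu_H(B)=\frac1d\,\mathbb E\,\mathrm{tr}\,[\mathbf 1_B(H)]_{oo}.\tag{1.2}
$$

Let $\Sigma_n(A)$ be the set of eigenvalues of the scalar adjacency matrices of trees with at most $n$ edges. Let $\Sigma_n(L)$ be the set of eigenvalues of their scalar Laplacians, where the rows and columns of any set of leaves may be deleted. These sets are finite. For instance $\Sigma_1(A)=\{0,\pm1\}$ and $\Sigma_1(L)=\{0,1,2\}$.

**Theorem 1.** *Let $Z>0$ and $1\le r<d$, and let $X$ be the projector on a uniformly random $r$-dimensional subspace of $\mathbb R^d$. Let $M$ be the largest integer with $M(d-r)<d$.*

*(a) For $H=A,L$, the measure $\mu_H$ is absolutely continuous on $\mathbb R\setminus\Sigma_M(H)$.*

*(b) Every point of $\Sigma_M(A)$ is an atom of $\mu_A$. If $r\le d/2$, the atoms of $\mu_L$ are exactly $0,1,2$.*

*(c) Let $n\ge M$, $\gamma=(n+1)(d-r)-d+1$ and $0<\Delta\le1$. If a Borel set $B$ has Lebesgue measure $|B|\le1/2$ and distance at least $\Delta$ from $\Sigma_n(H)$, then*

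$$
\mu_H(B)\le\frac{C(d,r,n,Z)}{\Delta^3}\times
\begin{cases}|B|^{1/2}&\gamma=1,\\ |B|\log(1/|B|)&\gamma=2,\\ |B|&\gamma\ge3.\end{cases}\tag{1.3}
$$

Taking $n=M+2$ shows that the density is locally bounded outside a finite set. For $r=1$ and $d\ge4$ one may take $n=1$, so it is locally bounded away from the three atoms.

To state the weights in rank one, put $\pi_k(x)=e^{-x}\sum_{l=0}^k x^l/l!$ and $f(x)=Z\pi_{d-1}(x)$.

**Theorem 2.** *Let $Z>0$, $d\ge2$ and $X=|v\rangle\langle v|$.*

*(a) Suppose that the law of $v$ gives zero mass to every hyperplane through the origin. Let $x$ be the smallest positive solution of $x=f(f(x))$, and let $y=f(x)$. Then*

$$
\mu_A(\{0\})=\pi_d(x)+\pi_d(y)-1-\frac{xy}{Zd}.\tag{1.4}
$$

*(b) Suppose that $v$ is uniform on the unit sphere. Let $u$ be the smallest positive solution of $u=Z^2e^{-2f(u)}$. Then*

$$
\mu_A(\{1\})=\mu_A(\{-1\})=\frac{u}{2Zd}+\pi_d(u)-1.\tag{1.5}
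$$

**Theorem 3.** *Let $Z>0$ and $d\ge2$. Suppose that the law of $X$ is invariant under conjugation by rotations, and that almost surely every nonzero eigenvalue of $X^2$ has multiplicity at most $d/2$. Let $B$ be a Borel set with $|B|=0$ and $0\notin B$. Then:*

*(a) $\mu_A(B)=0$ if and only if almost surely $X$ has no eigenvalue in $B\cup(-B)$;*

*(b) $\mu_L(B)=0$ if almost surely $X$ has no eigenvalue in $B\cup\frac12B$.*

A projector has no parameter in which $H$ is monotone, so the usual spectral averaging is not available. Instead we rotate a whole branch of the tree. The derivative of the resolvent with respect to the angle is a torque. If all torques near the root are small, the blocks that carry appreciable force must have a nearly common direction in their ranges, and at most $M$ generic projectors share a direction.

Two ideas come from random Schrödinger operators. Erdős and Hasler [14] replaced monotonicity by a lower bound on currents, for random magnetic fields. Elgart, Shamis and Sodin [15] used the rational dependence of the resolvent on one variable to obtain Hölder bounds at strong disorder.

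Our count of eigenvectors is a block analogue of the one in [7]. Up to normalization, the right side of eq. (1.4) is the expression that Salez [16] optimizes to find the largest subgraph with degrees at most $d$. For $d=1$ it is the formula of [4]. Square-summable zero modes of a related stiffness operator are studied by Peled [17].

Section 2 proves the averaging estimate and then treats the blocks in order of rank. Sections 2.2 and 2.3 do not depend on Section 2.1. Section 3 applies the results to the measures of [1] and to regular graphs.

## 2 Expectations of the resolvent

In this opening part the law of $X$ is rotation invariant, and we condition on the shape of the tree. Any vertex may serve as the root. Deleting an edge is a bounded perturbation, so everything also applies to the two resulting subtrees.

Write $|i,w\rangle$ for the vector equal to $w$ at $i$ and zero elsewhere. Fix a basis vector $w$ of $\mathbb R^d$, let $\xi=|o,w\rangle$, and let $\nu$ be the spectral measure of $H$ at $\xi$. Then $\mu_H$ is the average of $\nu$ over $w$, the blocks and the tree. For $\mathrm{Im}\,z>0$ put

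$$
m=\langle\xi,(H-z)^{-1}\xi\rangle,\qquad \psi=\frac1m(H-z)^{-1}\xi .
$$

Thus

$$
(H-z)\psi=\xi/m,\qquad w\cdot\psi_o=1.\tag{2.1}
$$

The *torque* on the oriented edge $(i,j)$ is $\psi_i\wedge F_{ij}$. Its components are $\tau=\psi_{i,a}F_{ij,b}-\psi_{i,b}F_{ij,a}$, for $a<b$.

**Lemma 1.** *Let $m(s)$ be a ratio of polynomials of degree at most $p$, which on the real line is finite and has positive imaginary part. Then for $c>0$*

$$
\int_{\mathbb R}\mathrm{Im}\,m\;\mathbf 1\{|m'|\ge c|m|^2\}\,ds\le C_p/c .
$$

*Proof.* Put $h=\mathrm{Im}\,m$ and $K=2p/c$. The function $m'/m$ is a sum of at most $2p$ terms $\pm1/(s-\zeta)$. On the domain of integration $h\le|m|\le|m'/m|/c$. Hence $|s-a|h(s)\le K$ for one of the at most $2p$ numbers $a=\mathrm{Re}\,\zeta$. After a translation and possibly a reflection, it suffices to bound

$$
\int_0^\infty g\,\mathbf 1\{g\le K\}\,\frac{ds}{s},\qquad g(s)=s\,h(s).
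$$

Now $h$ is a ratio of positive real polynomials of degree at most $2p$. It is therefore a constant times at most $2p$ factors $|s-\zeta_k|^{\pm2}$, with $\zeta_k\notin\mathbb R$, and

$$
\frac{sg'}{g}=1+\sum_k\pm2\,\mathrm{Re}\frac{s}{s-\zeta_k}.
$$

Let $\Lambda=8p+1$ and $I_k=[\,|\zeta_k|/\Lambda,\ \Lambda|\zeta_k|\,]$. Outside $I_k$, the $k$-th term is within $1/(4p)$ of an even integer. Outside all the $I_k$, therefore, $sg'/g$ is within $1/2$ of an odd integer, and $g/s\le2|g'|$.

On each of the at most $2p+1$ complementary intervals $g$ is monotone, so each contributes at most $2K$. Each $I_k$ contributes at most $2K\log\Lambda$. ∎

**Lemma 2.** *For each torque component $\tau$ there is a measure preserving flow $\Phi_\theta$ on the blocks, which conjugates some of them by a plane rotation of angle $\theta$, with the following property. For every $\Phi$-invariant event $\mathcal F$, every $z$ and every $c>0$,*

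$$
\mathbb E\big[\mathrm{Im}\,m\,;\ |\tau|\ge c,\ \mathcal F\big]\le C_d\,\mathbb P(\mathcal F)/c.\tag{2.2}
$$

*Proof.* Let $j$ be a child of $i$, and let $R_\theta$ be the rotation in the coordinate plane $(a,b)$. For the torque on $(j,i)$, conjugate by $R_\theta$ all blocks in the subtree below $j$. For the torque on $(i,j)$, conjugate $X_{ij}$ as well. Both flows preserve the law.

Let $U_\theta$ act as $R_\theta$ on $j$ and its descendants, and as the identity elsewhere. It fixes $\xi$, and it transforms the rotated operator into $H+Y_\theta$, where $Y_\theta$ is supported on $\{i,j\}$. Indeed, write the quadratic form of the edge as $q(\psi_i,\psi_j)$, equal to $2\psi_i^TX_{ij}\psi_j$ for $A$ and to $(\psi_i-\psi_j)^TX_{ij}(\psi_i-\psi_j)$ for $L$. The only change is that it becomes $q(\psi_i,R_\theta\psi_j)$ for the first flow and $q(R_{-\theta}\psi_i,\psi_j)$ for the second.

The two gradients of $q$ are $2F_{ij}$ and $2F_{ji}$. Since $H$ is real symmetric, the resolvent identity gives at $\theta=0$

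$$
\frac{dm}{d\theta}=-m^2\,\psi^TY_0'\,\psi=\pm2m^2\tau .
$$

By the group property, $|dm/d\theta|=2|m|^2|\tau|$ along the whole orbit.

Let $\phi$ and $\Gamma$ be the restrictions of $(H-z)^{-1}\xi$ and $(H-z)^{-1}$ to $\{i,j\}$. Then

$$
m(\theta)=m(0)-\phi^TY_\theta(1+\Gamma Y_\theta)^{-1}\phi .
$$

The entries of $Y_\theta$ are trigonometric polynomials of degree at most two. So $m$ is a rational function of $s=\tan(\theta/2)$, of degree bounded in terms of $d$. For $|\theta|\le\pi/2$ we have $1\le d\theta/ds\le2$. Average the left side of eq. (2.2) over these angles and apply Lemma 1. ∎

We note a consequence for eigenvectors. Fix $\lambda\in\mathbb R$, let $\Pi$ be the projector on $\ker(H-\lambda)$, and let $z=\lambda+i\eta$ with $\eta\downarrow0$. Then $\eta\,\mathrm{Im}\,m\to\|\Pi\xi\|^2$, and $\psi\to\Pi\xi/\|\Pi\xi\|^2$ if $\Pi\xi\ne0$. Multiply eq. (2.2) by $\eta$, apply Fatou's lemma, and let $c\downarrow0$. This shows that

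$$
\text{almost surely, all torques of all the vectors }\Pi|i,w\rangle\text{ vanish.}\tag{2.3}
$$

### 2.1 Blocks of rank one

Here we prove Theorem 2. Let $H=A$ and $X_{ij}=|v_{ij}\rangle\langle v_{ij}|$, with the hypothesis of part (a). Almost surely any $d$ of the vectors are linearly independent, and no two are orthogonal. Fix $\lambda$. An eigenvector will mean a square-summable eigenvector with eigenvalue $\lambda$.

The *branch* $j\to i$ is the component of $j$ after the edge $ij$ is removed. Its children are the branches $l\to j$ with $l\neq i$. The branches at $o$ are a Poisson($Z$) number of independent copies of $T$. We call the branch $j\to i$

- *resonant* if its own adjacency operator has an eigenvector that does not vanish at $j$;
- *pinned* if it has at least $d$ resonant children.

Two facts hold almost surely, both in $T$ and inside any branch.

**(i)** If $l\to j$ is resonant, there is a vector $\phi$ supported on it with $(A-\lambda)\phi=|j,v_{jl}\rangle$. Indeed, $v_{jl}$ is independent of the branch, so some eigenvector of the branch has $v_{jl}\cdot\phi_l=1$.

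Consequently, if $j\to i$ is pinned, any force at $j$ can be cancelled by a vector supported on its children. Since the kernel of $A-\lambda$ is orthogonal to its range, a pinned branch is not resonant.

**(ii)** If an eigenvector has $\psi_j=0$ and $v_{ij}\cdot\psi_i\neq0$, then $j\to i$ is pinned. Indeed, the equation at $j$ is a nontrivial relation $\sum_{l\sim j}(v_{jl}\cdot\psi_l)v_{jl}=0$, which needs at least $d+1$ nonzero terms. The restriction of $\psi$ to each child solves the eigenvalue equation there, so at least $d$ children are resonant.

Let $W$ be the set of vertices with at least $d+1$ resonant incoming branches.

**Lemma 3.** *Let $\mathcal H$ be a closed subspace that depends measurably and covariantly on the unrooted tree with its blocks. Assume:*

1. *$\mathcal H$ is the closed span of finitely supported vectors and contains $\ker(A-\lambda)$.*
2. *If $\psi\in\mathcal H$ and $\psi_l=0$, the restriction of $\psi$ to each branch $j\to l$ lies in $\mathcal H$.*
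3. *For $\psi\in\mathcal H$, the vector $(A-\lambda)\psi$ vanishes outside $W$.*

*Then, with $\Pi_{\mathcal H}$ the projector on $\mathcal H$,*

$$
d\,\mu_A(\{\lambda\})=\mathbb E\,\mathrm{tr}\,(\Pi_{\mathcal H})_{oo}-d\,\mathbb P(o\in W).\tag{2.4}
$$

*Proof.* The restriction of $A-\lambda$ is a closed, densely defined operator from $\mathcal H$ to $\ell^2(W;\mathbb C^d)$. We check that its range is dense.

Let $l\in W$, let $j\to l$ be resonant, and take $\phi$ as in (i). The branch $l\to j$ is pinned, so $\phi$ extends to an eigenvector of $T$ that vanishes at $l$. By 1 and 2, $\phi\in\mathcal H$. Thus the range contains $|l,v_{jl}\rangle$ for at least $d+1$ neighbours $j$, and these vectors span the space at $l$.

The partial isometry $J$ in the polar decomposition therefore satisfies $J^*J=\Pi_{\mathcal H}-\Pi$ and $JJ^*=\mathbf 1_W$. Mass transport with $g(i,j)=\mathrm{tr}\,J_{ij}(J_{ij})^*$ gives eq. (2.4). ∎

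**The atom at zero.** Let $\lambda=0$. Let $K_i$ be the orthogonal complement of the vectors $v_{ij}$ for which $j\to i$ is not pinned. We claim that $K_i$ is the space of values at $i$ of null vectors. By (i), every element of $K_i$ extends to a null vector. Conversely, a null vector stays null if we erase its entries at odd distance from $i$, and then (ii) gives $\psi_i\in K_i$.

Inside a branch, the same argument shows that the branch is resonant exactly when fewer than $d$ of its children are unpinned. Put $x=Z\,\mathbb P(\text{resonant})$ and $y=Z\,\mathbb P(\text{unpinned})$. Poisson thinning gives

$$
y=f(x),\qquad x=f(y),\qquad x\le y.
$$

Take $\mathcal H=\bigoplus_iK_i$. Conditions 1 and 2 are clear. If $X_{ij}K_i\ne0$, then $j\to i$ is pinned and $i\to j$ is resonant, so $j\in W$. This is condition 3. Moreover

$$
\mathbb E\dim K_o=\mathbb E\,(d-\mathrm{Poisson}(y))_+=d\,\pi_d(y)-xy/Z,\qquad \mathbb P(o\in W)=1-\pi_d(x).
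$$

This gives eq. (1.4). It remains to show that $x$ is the smallest fixed point of $g=f\circ f$.

The decreasing function $f$ has one fixed point $x_0$, and $x\le x_0$. Its Schwarzian derivative at $t>0$ is

$$
\Big(\frac{f''}{f'}\Big)'-\frac12\Big(\frac{f''}{f'}\Big)^2=-\frac{d-1}{t^2}-\frac12\Big(\frac{d-1}{t}-1\Big)^2<0 .
$$

Negativity is preserved by composition, so $(g')^{-1/2}$ is strictly convex and $g'=1$ at no more than two points.

Suppose that $g$ has a fixed point $x'<x$. If $x<x_0$, there are five fixed points $x'<x<x_0<f(x)<f(x')$, contradicting Rolle's theorem. Hence $x=y=x_0$. Then $g'=1$ somewhere on each side of $x_0$, so $|f'(x_0)|>1$. Also, resonant and unpinned now coincide almost surely, so a branch is resonant exactly when it has fewer than $d$ resonant children.

We exclude this by the two-copy argument of [18]. Let $p_k$ be the conditional probability of resonance given the first $k$ generations and their blocks. By martingale convergence, $\varepsilon_k=\mathbb E\,p_k(1-p_k)\to0$.

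Take two copies of a branch that share $k+1$ generations and are conditionally independent below them. Count the children that are resonant in both copies, in the first only, and in the second only. These counts are independent Poisson variables with means $x_0-Z\varepsilon_k>0$, $Z\varepsilon_k$ and $Z\varepsilon_k$. If they equal $d-1$, $0$ and $1$, then only the first copy is resonant. Hence

$$
\varepsilon_{k+1}\ge\varepsilon_k\,e^{-2Z\varepsilon_k}\,|f'(x_0-Z\varepsilon_k)| .
$$

Since $\varepsilon_0>0$, all the $\varepsilon_k$ are positive. They cannot tend to zero, because $|f'(x_0)|>1$. This contradiction proves part (a).

**The atoms at $\pm1$.** Now $v$ is uniform on the unit sphere. The tree is bipartite, so it suffices to take $\lambda=1$.

Let $\psi$ be an eigenvector with vanishing torques, and suppose $\psi_i\ne0$. In the equation $\psi_i=\sum_jF_{ij}$, every nonzero force is parallel both to $\psi_i$ and to $v_{ij}$. So exactly one force is nonzero, and $\psi_i=F_{ij}$ is parallel to $v_{ij}$. Then $\psi_j\neq0$ and $F_{ji}=\psi_i$. The same reasoning at $j$ gives $\psi_j=\psi_i$.

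Any other neighbour $l$ of $i$ has $F_{li}\neq0$. If $\psi_l\ne0$, this reasoning at $l$ would make $\psi_i$ parallel to $v_{il}$, which is impossible. So $\psi_l=0$, and $l\to i$ is pinned by (ii).

Call a branch *free* if all its children are pinned, and call an edge free if both its branches are free. We have shown that $\psi$ lies in the closed span $\mathcal H$ of the vectors

$$
|i,v_{ij}\rangle+|j,v_{ij}\rangle,\qquad ij\text{ a free edge}.
$$

By eq. (2.3), the whole eigenspace lies in $\mathcal H$. Conversely, each of these vectors extends to an eigenvector by (i). Inside a branch, this shows that the branch is resonant exactly when one child is free and all the others are pinned.

A pinned branch has a resonant, hence unpinned, child, so it is not free. A resonant branch has a free, hence unpinned, child, so it is not free either. The three types are therefore mutually exclusive. In particular, free edges are vertex-disjoint, which gives condition 2. If $ij$ is free and $l\ne j$ is a neighbour of $i$, then $l\to i$ is pinned and $i\to l$ is resonant, so $l\in W$. This gives condition 3.

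Put $u=Z\,\mathbb P(\text{resonant})$ and $y=f(u)=Z\,\mathbb P(\text{unpinned})$. A branch is free with probability $e^{-y}$ and resonant with probability $Ze^{-2y}$. Thus $u=Z^2e^{-2f(u)}$. The root lies on a free edge with probability $u/Z$, so $\mathbb E\,\mathrm{tr}(\Pi_{\mathcal H})_{oo}=u/(2Z)$. Lemma 3 gives eq. (1.5).

To identify $u$, note that exclusivity gives $u+\sqrt u\le y$, while

$$
ye^{-y}=\sqrt u\,\pi_{d-1}(u)\ge\sqrt u\,e^{-u}.
$$

If $u+\sqrt u\ge1$, then $ye^{-y}\le(u+\sqrt u)e^{-u-\sqrt u}<\sqrt u\,e^{-u}$, a contradiction. Hence $u<2/5$. On $[0,2/5]$ we have $\pi_{d-1}\ge\pi_1>0.9$ and $|f'|\le Z$. The derivative of $Z^2e^{-2f}$ there is at most $2Z^3e^{-1.8Z}<1$. So $u$ is the only solution in this interval, and hence the smallest one. ∎

### 2.2 Projectors of rank $r$

Here we prove Theorem 1. Fix $n\ge M$, so that $n\geq1$ and $\gamma\ge1$, and condition on the tree. Let $\mathcal E$ be the set of edges with an endpoint within distance $n$ of $o$. Put $D=1+|\mathcal E|$ and $Q_e=1-X_e$, and define

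$$
\delta=\min_S\ \min_{u\in\mathbb R^d,\,|u|=1}\ \max_{e\in S}|Q_eu| .
$$

Here $S$ runs over the subtrees with $n+1$ edges that contain $o$, and $\delta=1$ if there are none. Thus $\delta$ is small when the ranges of $n+1$ connected blocks nearly share a direction.

For a fixed unit vector $u$, the variable $|Q_eu|^2$ has the Beta$(\frac{d-r}2,\frac r2)$ law, so $\mathbb P(|Q_eu|\le2s)\le Cs^{d-r}$. For $s\le1$ the sphere has an $s$-net of at most $Cs^{1-d}$ points, and there are at most $D^{n+1}$ subtrees. A union bound gives

$$
\mathbb P(\delta\le s)\le CD^{n+1}s^{\gamma},\tag{2.5}
$$

and this holds trivially for $s>1$.

**Lemma 4.** *If $\mathrm{dist}(z,\Sigma_n(H))\ge\Delta$ and $|m|\ge4/\Delta$, then some edge of $\mathcal E$ carries, in one of its orientations, a torque of norm at least $\delta\Delta^3/(640\,nD^2)$.*

*Proof.* Put $\epsilon=\Delta/(4D)$ and $\beta=\delta\Delta/(40n)$. Suppose that all these torques are smaller than $\beta\epsilon^2$.

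We use $\rho(a,b)=|a\wedge b|/(|a||b|)$, the sine of the angle between two complex lines. It is a metric on lines, and every orthogonal projector $Q$ satisfies

$$
|Qa|/|a|\le|Qb|/|b|+\rho(a,b).
$$

We grow a set of edges $S$ and a set of vertices $V$, starting from $S=\emptyset$ and $V=\{o\}$. If $i\in V$ has a child $j$ with $|F_{ij}|\ge\epsilon$, add $ij$ to $S$. Add $j$ to $V$ as well if $|\psi_j|\ge\epsilon$, which is automatic for $H=A$. Stop when no edge can be added, or when $|S|=n+1$. Then $S\subset\mathcal E$. Since $|\psi_o|\ge1$, every $i\in V$ has $|\psi_i|\ge\epsilon$.

Let $ij\in S$, with $i$ the parent. Then $\rho(\psi_i,F_{ij})\le\beta$, and $F_{ij}$ lies in the range of $X_{ij}$. Hence

$$
|Q_{ij}\psi_i|\le\beta|\psi_i|.\tag{2.6}
$$

Suppose also that $j\in V$. For $L$ we have $F_{ji}=-F_{ij}$, so $\rho(\psi_j,F_{ij})\le\beta$. For $A$, eq. (2.6) gives $|F_{ji}|\ge\epsilon/2$ and $\rho(\psi_i,F_{ji})\le\beta$, and the torque on $(j,i)$ gives $\rho(\psi_j,F_{ji})\le2\beta$. In both cases

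$$
\rho(\psi_i,\psi_j)\le3\beta,\qquad |Q_{ij}\psi_j|\le4\beta|\psi_j|.\tag{2.7}
$$

Following the path from the root, we obtain $|Q_e\psi_o|\le(3n+1)\beta|\psi_o|$ for every $e\in S$. If $|S|=n+1$, the real or the imaginary part of $\psi_o$ would give $\delta\le\sqrt2(3n+1)\beta<\delta$. Hence $|S|\le n$, and every edge outside $S$ that leaves a vertex of $V$ exerts on it a force smaller than $\epsilon$.

Let $h$ be the scalar adjacency matrix or Laplacian of $S$, restricted to $V$. Vertices of $S$ outside $V$ are leaves and occur only for $L$. So the spectrum of $h$ lies in $\Sigma_n(H)$.

In eq. (2.1) at the vertices of $V$, make three replacements: drop the forces on edges outside $S$, set $\psi_j=0$ for $j\notin V$, and replace each remaining $X_{ij}$ by the identity. The first two cost at most $\epsilon$ per edge of $\mathcal E$. By eqs. (2.6) and (2.7), the third costs at most $5\beta\|\psi_V\|$ for each of at most $2n$ oriented edges. Since $\|\psi_V\|\ge1$,

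$$
\|(h\otimes1-z)\psi_V\|\le\frac1{|m|}+D\epsilon+10n\beta\|\psi_V\|\le\frac{3\Delta}4\|\psi_V\| .
$$

As $h$ is symmetric, this contradicts $\mathrm{dist}(z,\Sigma_n(H))\ge\Delta$. ∎

We now combine Lemmas 2 and 4. Let $0<s\le1$. For one of the flows of Lemma 2, let $\mathcal F$ be the invariant event that $\delta\le s$ somewhere on the orbit. The function $\theta\mapsto\delta(\Phi_\theta X)$ is 1-Lipschitz, so on $\mathcal F$ it is at most $2s$ on an arc of length $2s$. By invariance and eq. (2.5),

$$
\mathbb P(\mathcal F)\le\frac\pi s\,\mathbb P(\delta\le2s)\le CD^{n+1}s^{\gamma-1}.
$$

There are at most $d^2D$ torque components on $\mathcal E$. If $\mathrm{dist}(z,\Sigma_n(H))\ge\Delta$, summing eq. (2.2) over them gives

$$
\mathbb E\big[\mathrm{Im}\,m\,;\ |m|\ge4/\Delta,\ s/2<\delta\le s\big]\le CD^{n+4}\Delta^{-3}s^{\gamma-2}.
$$

All moments of $D$ are finite, so we may average over the tree. For an open set $B$,

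$$
\nu(B)\le\liminf_{\eta\downarrow0}\frac1\pi\int_B\mathrm{Im}\,m(\lambda+i\eta)\,d\lambda.\tag{2.8}
$$

Use this on the event $\delta>2^{-k}$, and use $\nu(B)\le1$ on its complement. For open $B$ as in part (c) and every $k\ge1$, Fatou's lemma gives

$$
\mu_H(B)\le C\,2^{-k\gamma}+C\Delta^{-3}|B|\sum_{l=0}^{k-1}2^{-l(\gamma-2)} .
$$

For $\gamma\le2$ choose $2^{-k}$ comparable to $|B|^{1/2}$. For $\gamma\ge3$ let $k\to\infty$. This proves (c) for open sets. Outer regularity, with $\Delta/2$ in place of $\Delta$, extends it to Borel sets. Part (a) follows by taking $n=M$ and letting $\Delta\downarrow0$.

For (b), recall that every finite tree occurs with positive density as a component of the graph. If the tree has at most $M$ edges, the ranges of its blocks have total codimension less than $d$, so they share a vector $u\ne0$. For each scalar eigenvector $\varphi$ of the tree, $\varphi\otimes u$ is then an eigenvector of the block matrix. This gives all the atoms of $\mu_A$, and the atoms $0$ and $2$ of $\mu_L$.

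On a star with $d+1$ leaves, put zero at the centre. At the leaves put vectors in the ranges of the corresponding blocks, not all zero and with zero sum. This is an eigenvector of $L$ with eigenvalue $1$. Finally, $r\le d/2$ means $M=1$, so there are no other atoms in that case. ∎

**Remark.** For $d=2$ and $r=1$, the exponent $1/2$ in eq. (1.3) cannot be improved. An isolated path of two edges whose vectors form an angle $\theta$ has the eigenvalue $\sqrt{1+|\cos\theta|}$. Hence $\mu_A([\sqrt2-t,\sqrt2])\ge c\sqrt t$ for small $t$. The scalar atom at $\sqrt2$ has become a point near which the density is unbounded.

### 2.3 Blocks of maximum rank and other invariant measures

Here we prove Theorem 3. Condition on the tree, and define $\mathcal E$ and $D$ with $n=1$. Let $\Sigma(X)$ consist of $0$ and, for each $e\in\mathcal E$, the eigenvalues of $\pm X_e$ if $H=A$, or those of $X_e$ and $2X_e$ if $H=L$.

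Let $\mathcal N_e\subset\mathbb C^d$ be the union of the eigenspaces of $X_e^2$ with nonzero eigenvalue. These eigenspaces have dimension at most $d/2$, and those of distinct edges are independently rotated. So almost surely $\mathcal N_e\cap\mathcal N_{e'}=\{0\}$ for $e\ne e'$.

Fix such blocks and $0<\Delta\le1$. Let $c_\Delta(X)$ be the infimum of the largest torque on $\mathcal E$, over all $z$ with $\mathrm{dist}(z,\Sigma(X))>\Delta$ and $|m|>4/\Delta$. We claim that $c_\Delta(X)>0$.

Otherwise, take a sequence of such $z$ along which all these torques tend to zero. Put $K=1+\max_{e\in\mathcal E}\|X_e\|$ and $\epsilon=\Delta/(4DK)$. Grow $S$ and $V$ as in Lemma 4, except that for $A$ we always add the child to $V$. Then $|\psi_i|\ge\epsilon/K$ on $V$. Along a subsequence, $S$ and $V$ are constant and the direction of each $\psi_i$, $i\in V$, has a limit $u_i$. Let $e=ij\in S$, with $i$ the parent.

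For $A$, the torque on $(i,j)$ shows that $u_i$ lies in the range of $X_e$. So $X_eu_i\neq0$, and $|F_{ji}|$ is bounded below. The torque on $(j,i)$ then gives $u_j\parallel X_eu_i$. Hence $X_eu_j\ne0$, and the first torque gives $u_i\parallel X_eu_j$. Thus $u_i,u_j\in\mathcal N_e$.

For $L$, put $b=\psi_i-\psi_j$. Then $|X_eb|\ge\epsilon$ and $|b|\ge\epsilon/K$, and $b\wedge X_eb$ is the sum of the two torques on $e$. Therefore $b$, $X_eb$ and $\psi_i$ have the same limiting direction, and so does $\psi_j$ if $j\in V$. This direction lies in the range of $X_e$ and is an eigenvector of $X_e$, so it lies in $\mathcal N_e$.

Two edges of $S$ would share a vertex of $V$, whose direction would lie in $\mathcal N_e\cap\mathcal N_{e'}$. Hence $|S|\le1$. The block operator $h$ of $S$, restricted to $V$, has its spectrum in $\Sigma(X)$. As before,

$$
\|(h-z)\psi_V\|\le1/|m|+DK\epsilon\le\tfrac12\Delta\|\psi_V\|,
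$$

which is a contradiction. The claim follows.

For an open set $O$ and $c>0$, Lemma 2 and eq. (2.8) now give

$$
\mathbb E\Big[\nu\big(O\cap\{\lambda:\mathrm{dist}(\lambda,\Sigma(X))>\Delta\}\big)\,;\ c_\Delta(X)\ge c\Big]\le C\,|O|\Big(\frac1\Delta+\frac Dc\Big).
$$

Take $O\supset B$ with $|O|\to0$, then let $c\downarrow0$ and $\Delta\downarrow0$. We obtain $\nu(B\setminus\Sigma(X))=0$ almost surely, which proves the two "if" statements. The converse for $A$ follows from the isolated edges, whose eigenvalues are those of $\pm X$. ∎

## 3 Classes of universality at finite $d$ and regular graphs

Let $d\ge2$. Consider a rotation invariant block for which the nonzero eigenvalues of $X^2$ are almost surely simple and have absolutely continuous laws. By Theorem 3, $\mu_A$ and $\mu_L$ are then absolutely continuous away from the origin. This covers the following measures of [1].

- **Rank one, with $v$ Gaussian or uniform in a ball.** The only nonzero eigenvalue of $X$ is $|v|^2$.
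- **Maximal rank, with fixed trace, bounded trace or Gaussian measure.** These are the uniform measures on a sphere and on a ball for the norm $(\mathrm{tr}X^2)^{1/2}$, and the Gaussian Orthogonal Ensemble. The vector of eigenvalues has a density on a sphere of $\mathbb R^d$ or on $\mathbb R^d$.
- **Sums of $r$ independent uniform rank one projectors, with $2\le r\le d$.** The nonzero eigenvalues are those of the Gram matrix $G$ of the vectors, whose off-diagonal entries have a joint density. The discriminant is a nonzero polynomial in these entries, and so is $\det(G-\lambda)$ for each $\lambda$. Hence the eigenvalues are almost surely simple, and locally they are nonconstant analytic functions of the entries. Their laws are therefore absolutely continuous.

Measures with the same limit as $d\to\infty$ can thus be told apart at every finite $d$. Vectors on the unit sphere produce atoms at $\pm1$, and Gaussian vectors do not. For $2\le r<d$, orthonormal vectors produce them, and independent unit vectors do not. If the orthogonal vectors have distinct fixed lengths $R_a>0$, as also proposed in [1], Theorem 3 shows that the singular part of $\mu_A$ away from zero consists exactly of atoms at $\pm R_a^2$.

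The atom at zero in rank one, in contrast, is already universal at finite $d$. Eq. (1.4) holds for the sphere, the ball, the Gaussian measure and the cube.

For random $Z$-regular graphs the local limit is the regular tree, which is unimodular. The proofs of Theorem 1(a), (c) and of eq. (2.4) apply unchanged.

**Proposition.** *On random regular graphs of degree $Z\ge2$, with uniform rank one projectors and $d\ge2$, the singular part of $\mu_A$ is a single atom at zero of weight $(1-Z/d)_+$.*

*Proof.* By Theorem 1(a) and symmetry, only $\lambda=1$ and $\lambda=0$ need to be examined.

For $\lambda=1$, a vertex on a free edge has $Z-1$ neighbours in $W$. Mass transport gives

$$
2(Z-1)\,\mathbb E\,\mathrm{tr}(\Pi_{\mathcal H})_{oo}\le Z\,\mathbb P(o\in W).
$$

So the right side of eq. (2.4) is at most zero, and there is no atom.

For $\lambda=0$ and $Z\le d$, no branch is pinned and $W$ is empty. Then $\dim K_o=d-Z$, which gives the weight $1-Z/d$.

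For $\lambda=0$ and $Z>d$, a vertex with $k<d$ unpinned incoming branches has at least $Z-k\ge(Z/d)(d-k)$ neighbours in $W$. Mass transport gives $\mathbb E\dim K_o\le d\,\mathbb P(o\in W)$, so there is no atom. ∎

This weight is also that of the atom of the Effective Medium law with $t=Z/d$.

## 4 Conclusions

Random projectors of rank $r<d$ remove all but finitely many of the atoms of the scalar sparse matrix, and they create no singular continuous part. For the adjacency matrix, a tree eigenvalue survives exactly when it belongs to a tree small enough for the ranges of its blocks to share a vector. As $r/d$ approaches one, every scalar atom eventually reappears. For rank one projectors, eqs. (1.4) and (1.5) give the whole singular part of $\mu_A$.

We have not computed the weights for $r\ge2$ or for the Laplacian. For $r>d/2$ we have not decided which points of $\Sigma_M(L)$ are atoms, and we do not know whether the logarithm in eq. (1.3) is needed. The results concern the distribution of eigenvalues and do not decide whether eigenvectors are localized.
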